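# HOW MANY BATCHES DOES IT TAKE TO TUNE A SAFE SCORE BLEND?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A resource-constrained treatment policy is often updated by blending the deployed score with new scores and solving the allocation problem again. Existing guarantees on batch-level underperformance cover a finite list of blends. We study the number of calibration batches needed when all $d$ blend weights are tuned continuously. For batch size $N$, loss tolerance $\epsilon$ and risk limit $\delta$, this number is of order $(d/\delta)\{\log(1/(\epsilon\delta))+\Gamma\}$, where $\Gamma$ depends on the resource constraint. It is zero for a capacity with a group quota, $\log\log N$ for cumulative capacities when $d\ge2$, and $\log N$ for general matroid constraints. For a single budget solved exactly, it lies between $N/2^{O(\log^*N)}$ and $N$, even with one weight. One procedure attains all the upper bounds from randomized logs. The lower bounds persist when the true calibration gains are revealed.

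## 1 INTRODUCTION

Treatments that share a capacity or budget are allocated jointly across a batch, usually by maximizing a fitted score over the feasible allocations. Anonymous (2027) shows how to replace such a policy while controlling the probability that the replacement materially underperforms on a future batch. That procedure selects from $K$ fixed candidates, and its calibration cost grows with $\log K$. Six of its eighteen experimental candidates are *score blends*, which mix the baseline score with a new score at weight $0.1$, $0.25$ or $0.5$.

One would like to tune these weights freely. A few real parameters may seem cheap, but the allocation is a discontinuous function of the weights. Through the shared constraint, each unit's treatment also depends on the scores of all other units. Larger batches reduce the noise in a log, yet they give the blend family more ways to fit the calibration batches by accident. The two sample sizes can be far apart: the experiments just cited use 160 batches of up to two million units. We therefore ask: *How many calibration batches are needed to select a safe blend, and must that number grow with the batch size?*

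The answer depends on the constraint. We construct a finite grid of weights from pretreatment information and certify it on separate randomized logs. The grid is small whenever a typical unit's treatment can be predicted from a few score comparisons fixed in advance. Explicit hard instances show that the resulting rates are optimal or nearly so.

The paper makes three **contributions**.

(i) We remove all dependence on batch size when the constraint has boundedly many unit types and bounded exchanges. This covers the experimental constraint of Anonymous (2027), and that paper's multi-treatment budget model with bounded integer costs.

(ii) We determine the minimax number of batches, up to absolute constants, for quotas, cumulative capacities and matroids. Their growth rates in $N$ are $1$, $\log\log N$ and $\log N$.

(iii) We show that one weight and one exactly solved budget can require $N/2^{O(\log^*N)}$ batches. The construction also gives a nearly optimal exponent for the number of breakpoints of the parametric knapsack problem.

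## 2 Related Work

**Risk certification and parameter tuning.** Our certification step is that of Anonymous (2027), which builds on Learn then Test (Angelopoulos et al., 2025). General bounds for tuning an optimizer count the regions of parameter space on which its output is constant (Gupta & Roughgarden, 2017; El Balghiti et al., 2019; Balcan et al., 2021). For binary treatment they give complexity of order $d\log N$ under matroid constraints and $dN$ in general, apart from logarithmic factors in the other parameters. Sharper bounds are available through uniform approximation of the performance function (Balcan et al., 2020), perturbation of the policy (Aubin-Frankowski et al., 2024), or Lipschitz ranking losses (Tewari & Chaudhuri, 2015). We keep the exact policy and its true gain. We also use two classical ideas: learning through a finite cover (Benedek & Itai, 1991) and bounding a packing by random sampling (Dudley, 1978).

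**Parametric optimization and local testing.** Carstensen (1983) constructed parametric knapsack problems with $2^{\Omega(\sqrt N)}$ breakpoints, the strongest earlier bound we know. Unrestricted 0/1 feasible sets can have $2^{\Omega(N)}$ (Kortenkamp et al., 1997). We borrow the idea of placing solutions on a parabola, and impose it with one inequality. Our matroid instance adapts Eppstein's (1998) construction of transversal matroids from line arrangements. The multiscale sampling and the hard instance for cumulative capacities are inspired by monotonicity testing (Ergün et al., 2000). The exchange bound for integer costs uses a partial-sum argument familiar from integer programming (Eisenbrand & Weismantel, 2020).

A count of breakpoints does not by itself determine the calibration cost. Many changes of allocation are harmless if each affects few units and their effects cannot be coordinated. Our results identify when that coordination is possible for the constraints above.

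## 3 Problem Setup

We condition throughout on training. The letter $c$ denotes a positive absolute constant that may change between occurrences, and $\log^*$ is the iterated logarithm.

**Batches and score blends.** A batch $H$ specifies $N$ units, treatments $\mathcal A=\{0,\dots,Q-1\}$ with $Q\ge2$, a nonempty feasible set $\mathcal Z(H)\subseteq\mathcal A^N$, and real scores $s_i^l(a)$ for $l=0,\dots,d$. For $w\in\mathcal W=\{w\in\mathbb R_+^d:\sum_lw_l\le1\}$, define

$$s^w=s^0+\sum_{l=1}^dw_l(s^l-s^0),\qquad \pi_w(H)=\operatorname*{arg\,max}_{z\in\mathcal Z(H)}\sum_{i=1}^Ns_i^w(z_i).$$

Ties go to the lexicographically largest allocation. The baseline is $\pi_0$. For binary treatment we set $s_i(0)=0$ and write $s_i=s_i(1)$.

**Gain and underperformance risk.** Let $\mu_i(a,H)\in[0,1]$ be the conditional mean outcome. Following Anonymous (2027), put

$$\Delta_H(w)=\frac1N\sum_i\{\mu_i(\pi_w(H)_i,H)-\mu_i(\pi_0(H)_i,H)\},$$

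$$U(w)=\mathbb E\,\Delta_H(w),\qquad R(w)=\mathbb P\{\Delta_H(w)<-\epsilon\}.$$

Our benchmark is the best blend that stays safe when both tolerances are halved:

$$U^\star=\sup\{U(w):\mathbb P\{\Delta_H(w)<-\epsilon/2\}\le\delta/2\}.$$

For $\epsilon,\delta,\xi\in(0,1)$, a selection $\widehat w\in\mathcal W$ *succeeds* if

$$R(\widehat w)\le\delta,\qquad U(\widehat w)\ge U^\star-\xi. \tag{1}$$

**Assumption 1** (Randomized logs). *The calibration batches and their logs are i.i.d., and a future batch has the same law. Given $H$, the logged pairs $(A_i,Y_i)\in\mathcal A\times[0,1]$ are independent. The propensities $e_i(a)\ge\underline e>0$ are known, and $\mathbb E[Y_i\mid A_i=a,H]=\mu_i(a,H)$.*

The gain guarantee needs a log large enough to resolve the loss tolerance:

$$N\ge128(\underline e\,\epsilon)^{-2}\log(16/\delta). \tag{2}$$

**Resource constraints.** A feasible set has *$g$ types* if the units split into at most $g$ classes such that feasibility depends only on how many units of each class receive each treatment.

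It has *exchange radius $\kappa$* if the following holds. Whenever feasible $z,z'$ differ at unit $i$, there is a set $E\ni i$ of at most $\kappa$ units such that both $(z'_E,z_{E^c})$ and $(z_E,z'_{E^c})$ are feasible.

For binary treatment, *cumulative capacities* require $\sum_{i\le t}z_i\le B_t$ for every $t$, with nonnegative integers $B_t$. They describe supply that arrives as the batch is served. A *single budget* requires $\sum_ib_iz_i\le B$, with arbitrary positive integer costs. Types, capacities and costs may vary between batches.

## 4 Certified Selection over All Blends

### 4.1 A grid from pretreatment information

Let $\rho_H(w,w')$ be the fraction of units on which $\pi_w(H)$ and $\pi_{w'}(H)$ differ. Then

$$|\Delta_H(w)-\Delta_H(w')|\le\rho_H(w,w'). \tag{3}$$

A set of weights is *$u$-separated* under a law of batches if $\mathbb E\rho_H(w,w')>u$ for all distinct members. For a class of batches, let $\Lambda(u)$ be the logarithm of the largest size of such a set, over all finitely supported laws on the class.

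Set $u_1=\min(\epsilon/4,\xi/8)$, $u_2=\min(\delta/16,\xi/8)$ and $u_\star=u_1u_2/48$. From a log, compute

$$\widehat\Delta(w)=\frac1N\sum_i\frac{Y_i}{e_i(A_i)}\big(\mathbf 1\{A_i=\pi_w(H)_i\}-\mathbf 1\{A_i=\pi_0(H)_i\}\big).$$

**Algorithm 1** Grid construction and certified selection

**Require:** $2C$ batches, logs for the last $C$, and $\epsilon,\delta,\xi,\alpha$.

1. Under the empirical law of the first $C$ batches, choose a maximal $u_\star$-separated set $\mathcal G\subset\mathcal W$ containing $0$.
2. On each remaining batch, flag $w\in\mathcal G$ if $\widehat\Delta(w)-\underline e^{-1}\sqrt{2\log(8)/N}<-\epsilon$.
3. Certify $w$ if the Clopper–Pearson upper bound on its flag probability, at error level $\alpha/|\mathcal G|$, is at most $7\delta/8$.
4. Among the certified weights and $0$, return one with the largest average $\widehat\Delta(w)$.

Steps 2–4 are the procedure of Anonymous (2027) with a simple Hoeffding radius.

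**Theorem 1** (Safety and retained gain). *Under Assumption 1, Algorithm 1 satisfies $\mathbb P\{R(\widehat w)>\delta\}\le\alpha$. If also (2) holds and*

$$C\ge c\,\{\Lambda(u_\star)+\log(2/\alpha)\}\left\{\frac1\delta+\frac1{(\underline e\,\xi)^2}\right\},$$

*then (1) holds with probability at least $1-2\alpha$.*

Appendix A.1 contains the proof. The algorithm does not need to know $\Lambda$, which takes the place of $\log K$.

### 4.2 The effective number of candidates

A batch has *probes of size $F$ at resolution $u$* if, for every finite $W\subset\mathcal W$, there is a random map $h:W\to\mathcal A$ with two properties. Each realization is determined by the signs of at most $F$ affine functions of $w$, and

$$\mathbb P\{h(w)\ne h(w')\}\ge\rho_H(w,w')-u/2\qquad\text{for all }w,w'\in W.$$

**Proposition 2** (Small probes give small grids). *If every batch in a class has probes of size $F\ge1$ at resolution $u\le1$, then $\Lambda(u)\le2d\log(30F/u)$.*

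The proof is in Appendix A.2. The main work is to construct small probes although the allocation depends on the entire batch.

**Theorem 3** (Grid size). *Let $0<u\le1/2$.*

*(a) With $g$ types and exchange radius $\kappa\ge1$, $\Lambda(u)\le c\,d\kappa\log(gQ\kappa/u)$ for every $N$.*

*(b) With cumulative capacities, $\Lambda(u)\le c\,d\log\{\log(4N)/u\}$.*

*(c) With arbitrary feasible sets, $\Lambda(u)\le c\,d\{N\log Q+\log(1/u)\}$.*

Appendix B gives the constructions. For (a), we replace each type by copies of a few sampled units and show that the optimum barely changes. For (b), we sample at geometrically increasing distances from a unit. The sampling errors are absorbed by a small increase in capacity.

**Proposition 4** (Constraints with bounded exchanges). *The bases of a matroid have exchange radius $2$. A fixed treatment count with one group quota is such a constraint, with two types. Bounds on all $Q$ treatment counts, together with a budget whose costs $b_i(a)$ lie in $\{0,\dots,\beta\}$, $\beta\ge1$, give $(\beta+1)^Q$ types and exchange radius $2\beta Q^2$.*

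See Appendix B.4. The last two cases correspond to equations (36) and (1) of Anonymous (2027). In both, the number of batches needed for continuous tuning stays bounded as $N$ grows.

## 5 Optimal Calibration Cost

Fix binary treatment, propensities $1/2$ and $\xi=1/32$. For a constraint class, let $C^\star$ be the least number of batches with which some selector achieves (1) with probability at least $2/3$ under every law satisfying Assumption 1.

**Theorem 5** (Minimax number of batches). *Suppose that $\epsilon\le1/2000$, $\delta\le1/64$ and (2) holds. Then, up to absolute constant factors,*

$$C^\star\asymp\frac d\delta\left\{\log\frac1{\epsilon\delta}+\Gamma\right\},$$

*with $\Gamma$ as in Table 1. The lower bounds hold even if all conditional means in the calibration batches are revealed and the selector is promised a beneficial blend that never loses.*

Table 1: The contribution of the resource constraint.

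| Constraint class | $\Gamma$ |
|---|---|
| Fixed treatment count with one group quota | $0$ |
| Cumulative capacities, $d\ge2$ | $\log\log N$ |
| Matroid bases with $g\le N$ types | $\log g$ |
| All matroid bases | $\log N$ |
| Single budget | between $N/2^{O(\log^*N)}$ and $N$ |

Appendix A.3 reduces the lower bounds to the instances of Appendix C. The matroid instance uses only eligibility restrictions, in which each treatment slot can serve a specified set of units.

The last row is a cost of exact optimization. Consider the greedy rule that ranks positive-score units by $s_i^w/b_i$ and stops when the next one does not fit. Its output is determined by at most $N^2$ affine signs. The proofs of Theorem 1 and Proposition 2 apply unchanged, so greedy blends can be tuned with $O((d/\delta)\log(N/(\epsilon\delta)))$ batches. Replacing this rule by an exact solver adds at most one unit's score to the objective, yet raises the worst-case dependence on $N$ from at most logarithmic to nearly linear.

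**Corollary 6** (Parametric knapsack). *There are $N$-item 0/1 knapsack problems, with profits affine in one parameter, whose optimal value has at least $2^{N/2^{O(\log^*N)}}$ breakpoints.*

Appendix C.4 proves this. No instance has more than $2^N$ breakpoints.

## 6 Conclusion

The number of blend weights does not determine the cost of tuning them safely. At fixed tolerances, the same two weights need a bounded number of batches under a quota, order $\log\log N$ under cumulative capacities, order $\log N$ under eligibility restrictions, and nearly $N$ under an exact budget. Certifying a grid built from pretreatment information is optimal up to constants in the first three cases and nearly optimal in the last.

**Limitations and future work.** The results are worst-case, their constants are not optimized, and we report no experiments. We do not give an efficient way to build the grid for large $d$. The budget bounds differ by a factor $2^{O(\log^*N)}$, and the hard instances use very large integer costs. Proposition 4 shows that unbounded costs are necessary there. We leave open the exact rates for cumulative capacities with $d=1$ and for general hierarchies of quotas.

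## A Proofs of the Main Results

### A.1 Safety and retained gain

*Proof of Theorem 1.* Condition on the first $C$ batches, which fixes the finite set $\mathcal G$. Given $H$, $\widehat\Delta(w)$ has mean $\Delta_H(w)$ and averages $N$ independent terms in $[-1/\underline e,1/\underline e]$. By Hoeffding's inequality, a one-sided deviation of size $t$ has probability at most

$$\exp(-N\underline e^2t^2/2). \tag{4}$$

A batch with $\Delta_H(w)<-\epsilon$ is therefore flagged with probability at least $7/8$. Hence the flag probability of $w$ is at least $7R(w)/8$. All the binomial bounds hold together with probability at least $1-\alpha$, which proves safety.

For the gain, fix $w^\star$ in the benchmark set with $U(w^\star)\ge U^\star-\xi/4$. Write $u=u_\star$ and $\Lambda=\Lambda(u)$. Call $w$ *bad* if its average distance from $w^\star$ on the first $C$ batches is at most $u$, but $\mathbb P\{\rho_H(w,w^\star)>u_1\}>u_2$. We claim that

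$$\mathbb P\{\text{some }w\text{ is bad}\}\le2e^{\Lambda-u_2C/32}. \tag{5}$$

Draw $C$ independent ghost batches. Suppose $w$ is bad. Since $u_2C\ge8$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $u_2C/2$ ghost batches have $\rho_H(w,w^\star)>u_1$.

Choose a maximal $u$-separated set as a function of the unordered collection of all $2C$ batches. It has at most $e^\Lambda$ members, and one member $w'$ has total distance at most $2Cu$ from $w$. Call a batch *far* if $\rho_H(w',w^\star)>u_1/2$. By the triangle inequality, the first sample has at most $6Cu/u_1=u_2C/8$ far batches. The ghost sample has at least $u_2C/2-4Cu/u_1\ge3u_2C/8$.

Pair the two samples. Then $m\ge u_2C/4$ pairs contain exactly one far batch, and at most $m/4$ of those far batches lie in the first sample. For fixed $w'$, this event has probability at most $e^{-m/8}$ under independent fair swaps within pairs. A union bound over $w'$ proves (5).

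Suppose no weight is bad. By maximality, some $\widetilde w\in\mathcal G$ is within empirical distance $u$ of $w^\star$. By (3),

$$U(\widetilde w)\ge U(w^\star)-u_1-u_2\ge U^\star-\xi/2,\qquad \mathbb P\{\Delta_H(\widetilde w)<-3\epsilon/4\}\le9\delta/16.$$

By (2) and (4), the radius in step 2 is at most $\epsilon/8$, and a downward error exceeding $\epsilon/8$ has probability at most $\delta/16$. Thus $\widetilde w$ has flag probability at most $5\delta/8$.

Chernoff's bounds show that its flag count is at most $3\delta C/4$ except with probability $e^{-c\delta C}$. They also give

$$\mathbb P\{\mathrm{Bin}(C,7\delta/8)\le3\delta C/4\}\le e^{-c\delta C}\le\alpha/|\mathcal G|,$$

so such a count is certified. Finally, all estimated mean gains on $\mathcal G$ are accurate to $\xi/4$ except with probability $2e^{\Lambda-C\underline e^2\xi^2/32}$. On these events, $U(\widehat w)\ge U(\widetilde w)-\xi/2\ge U^\star-\xi$. The hypothesis on $C$ makes the three exceptional probabilities sum to at most $\alpha$. □

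### A.2 From probes to grid size

*Proof of Proposition 2.* Take a $u$-separated set of $M$ weights. We may assume $X=(\log M)/d\ge1$. A random batch followed by its probe distinguishes any given pair with probability at least $u/2$. Draw $t=\lceil4\log(M)/u\rceil\le5dX/u$ such probes independently. Since $\binom M2e^{-tu/2}<1$, some outcome distinguishes every pair.

Any $m\ge d$ affine functions on $\mathbb R^d$ have at most $\sum_{j\le d}2^j\binom mj\le(2em/d)^d$ sign patterns in $\{-,0,+\}^m$ (Edelsbrunner, 1987). Taking $m=tF$ gives $e^X\le10eXF/u$. Since $X\le e^{X/2}$, we obtain $X\le2\log(30F/u)$. □

### A.3 The minimax bounds

Put $q=\lfloor1/(32\delta)\rfloor\ge2$ and $p=1/q\in[32\delta,64\delta]$. An *encoding of $K$ candidates with $r$ weights* consists of anchors $v^1,\dots,v^K\in\mathbb R_+^r$, a label map $k:\mathbb R_+^r\to\{0,\dots,K\}$, and a random set $S\subseteq\{1,\dots,K\}$ with

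$$\mathbb P\{j\in S\}=p,\qquad\mathbb P\{j,j'\in S\}\le p^2\quad(j\ne j').$$

On any prescribed bounded range of $v$, the constraint class must contain the following batches. Their scores are affine in $v$, and gains are measured against $v=0$.

- A *reward batch* has $\Delta\le1/2$, $\Delta(v)=0$ when $k(v)=0$, and $\Delta(v^j)\ge1/8$ for every $j$.
- For each possible $S$, a *test batch* has $\Delta\le0$, $\Delta(v)<-\epsilon$ when $k(v)\in S$, and $\Delta(v^j)=0$ when $j\notin S$.

**Lemma 7** (Cost of an encoding). *If such an encoding exists with $K\ge100$ and $r\le d$, then $C^\star\ge c\lfloor d/r\rfloor\log(K)/\delta$.*

*Proof.* Form $D=\lfloor d/r\rfloor$ disjoint groups of $r$ weights. In each group, let $v$ be its weights multiplied by $D\max_j\|v^j\|_1$. Every choice of one anchor per group then corresponds to a point of $\mathcal W$.

For $\theta\in\{1,\dots,K\}^D$, define a law $P_\theta$ as follows. Choose a uniform group $l$, and let the scores depend only on that group. With probability $1/2$, output the reward batch. Otherwise output a test batch, with $S$ conditioned on $\theta_l\notin S$. The batch description includes $l$, $S$ and all conditional means. The blend with anchors $v^{\theta_l}$ never loses and has mean gain at least $1/16$.

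If a fraction $f$ of the groups of $\widehat w$ have nonzero labels, then $U(\widehat w)\le f/4$. Success thus requires $f\ge1/8$. For $j\ne\theta_l$, we have $\mathbb P\{j\in S\mid\theta_l\notin S\}\ge p$. If a fraction $f'$ of the groups have labels outside $\{0,\theta_l\}$, then $R(\widehat w)\ge f'p/2$. Success thus requires $f'\le1/16$. Consequently, a successful selection identifies at least $m=\lceil D/16\rceil$ coordinates of $\theta$.

Let $P_0$ be the same law without the conditioning on $S$. For one batch and its log, $dP_\theta/dP_0\le(1-p)^{-1}\le e^{2p}$. Under $P_0$, the selection is independent of a uniform $\theta$. Averaging over $\theta$ gives

$$\frac23\le e^{2pC^\star}\binom DmK^{-m}\le e^{2pC^\star}(16e/K)^m.$$

Hence $2pC^\star\ge m\log(K/66)$, which proves the lemma. □

*Proof of Theorem 5.* For the upper bounds, apply Theorems 1 and 3 and Proposition 4 with $\alpha=1/6$ and $u_\star=\epsilon\delta/3072$.

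Appendix C.1 gives every class an encoding with $K\ge\max\{100,c/(\epsilon\delta)\}$. Appendices C.2–C.4 give encodings with $\log K\ge c\Gamma$, where $\Gamma$ takes its lower value in the budget row. Apply Lemma 7 to both encodings and use that a maximum is at least half a sum. If the second encoding has $K<100$, then that value of $\Gamma$ is bounded and the first encoding suffices. □

## B Constructive Probes for Constrained Allocations

For Theorem 3(c), take $h(w)=\pi_w(H)_I$ with $I$ a uniform unit. This is determined by at most $Q^{2N}$ comparisons between allocations. The rest of this appendix proves parts (a) and (b) and Proposition 4.

### B.1 Consequences of bounded exchanges

Add $taQ^{-i}$ to $s_i(a)$, with $t>0$ sufficiently small. This reproduces the tie rule and gives distinct totals to distinct allocations. One value of $t$ works for any finite collection of score arrays.

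**Lemma 8** (Local optimality and sensitivity). *Suppose the exchange radius is $\kappa$.*

*(a) A feasible allocation is selected if and only if no feasible allocation differing in at most $\kappa$ units is preferred to it.*

*(b) Changing one unit's scores changes at most $\kappa$ selected treatments.*

*Proof.* Use the perturbation above. For (a), exchange a small set between a nonoptimal $z$ and the optimum. The sum of their totals is preserved and the optimum gets worse, so $z$ improves. The converse is immediate.

For (b), let $z,z'$ be the optima before and after a change at unit $i$. Take $E=\varnothing$ if $z_i=z_i'$, and otherwise take an exchange set containing $i$. Suppose $z_{E^c}\ne z'_{E^c}$. Comparing $z$ with $(z_E,z'_{E^c})$ shows that $z_{E^c}$ has the larger total on $E^c$. Comparing $z'$ with $(z'_E,z_{E^c})$ shows the opposite. The scores on $E^c$ did not change, so this is a contradiction. □

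### B.2 Resampling within types

*Proof of Theorem 3(a).* Fix a batch and a finite $W$. Perturb the scores so that $z(w)=\pi_w(H)$ is the unique maximizer for every $w\in W$. Let $n=\lceil100(\kappa Q/u)^2\rceil$.

Give each unit $i$ a random *source* $\sigma(i)$, independently of $w$. In a type of size $N_j\le n$, set $\sigma(i)=i$. Split each larger type into $n$ blocks of size at most $2N_j/n$, and give each block one independent uniform source from that type. Let $\widetilde z(w)$ be the selected allocation for the same feasible set when unit $i$ has the scores of $\sigma(i)$.

Fix $w$ and suppress it. We show that

$$\frac1N\,\mathbb E\,\#\{i:\widetilde z_i\ne z_{\sigma(i)}\}\le(\kappa+1)\left(\sqrt{2Q/n}+\kappa Q^2/n\right)\le u/4. \tag{6}$$

*Restoring the counts.* Let $N_{ja}$ be the number of units of a resampled type $j$ that receive $a$ under $z$. The corresponding count under $(z_{\sigma(i)})_i$ has mean $N_{ja}$ and variance at most $2N_{ja}N_j/n$. By Cauchy–Schwarz, the expected absolute count errors sum to at most $N\sqrt{2Q/n}$. We can therefore alter at most that many entries, in expectation, to obtain an allocation $z^\circ$ with exactly the counts of $z$. This allocation is feasible.

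*Marking exceptional units.* Consider a resampled type and treatments $a\ne a'$. Among its units with $z_i=a$, call the $\kappa$ with the largest $s_i(a')-s_i(a)$ *extreme*, taking all of them if there are fewer than $\kappa$. Each resampled type has at most $\kappa Q^2\le\kappa Q^2N_j/n$ extreme units. The expected number of units with an extreme source equals the number of extreme units. Mark a unit if its entry was altered or its source is extreme.

*Forcing the optimum.* In the resampled batch, give every marked unit $i$ a large bonus for treatment $z_i^\circ$. Let $z'\ne z^\circ$ be feasible and differ from $z^\circ$ on a set $E$ of at most $\kappa$ units. If $E$ contains a marked unit, then $z'$ is worse.

Otherwise, choose for the units $i\in E$ distinct original units $i'$ of the same types, with $z_{i'}=z_i^\circ$ and

$$s_{i'}(z_i')-s_{i'}(z_i^\circ)\ge s_{\sigma(i)}(z_i')-s_{\sigma(i)}(z_i^\circ).$$

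In a type that was not resampled, take $i'=i$. In a resampled type, each $i$ has at least $\kappa$ choices because its source is not extreme, so distinct choices exist.

Reassigning each $i'$ to $z_i'$ turns $z$ into a different allocation with the counts of $z'$. That allocation is feasible and hence strictly worse than $z$. The left sides above therefore have a negative sum, and so do the right sides. Thus $z'$ is worse than $z^\circ$, and Lemma 8(a) shows that $z^\circ$ is selected.

Now remove the bonuses one at a time. By Lemma 8(b), each removal changes at most $\kappa$ treatments. Adding the altered entries proves (6).

*The probe.* Take $h(w)=\widetilde z_I(w)$, with $I$ an independent uniform unit. Since $\sigma(I)$ is uniform, (6) gives $\mathbb P\{h(w)\ne h(w')\}\ge\rho_H(w,w')-u/2$. By Lemma 8(a), $\widetilde z(w)$ is determined by the signs of sums of at most $\kappa$ score differences $s^w_i(a')-s^w_i(a)$, where $i$ ranges over at most $gn$ sources. There are at most $(gnQ^2)^\kappa$ such sums. Proposition 2 completes the proof. □

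### B.3 Multiscale sampling for cumulative capacities

*Proof of Theorem 3(b).* Set $B_0=0$. The feasible sets are the independent sets of a nested matroid, with rank

$$\operatorname{rk}(P)=\min_{0\le t\le N}\{B_t+|P\cap(t,N]|\}. \tag{7}$$

Indeed, each term is an upper bound, and taking the last elements of $P$ attains the minimum.

Let $P_i$ be the set of units preceding $i$ in decreasing score order, with ties resolved by index. The matroid greedy algorithm treats $i$ exactly when $s_i\ge0$ and adding $i$ raises the rank of $P_i$ (Oxley, 2011). Adding $i$ raises precisely the terms of (7) with $t<i$. Therefore $z_i=1$ if and only if $s_i\ge0$ and

$$\text{for every }t\ge i\text{ there is }r<i\text{ with }|P_i\cap(r,t]|<B_t-B_r. \tag{8}$$

Let $\eta=u/8$, and let $z^+$ be the allocation under capacities $B_t^+=B_t+\lfloor\eta t\rfloor$. By (8), $z^+\ge z$ coordinatewise. Applying (7) to the units with nonnegative scores gives $\sum_i(z_i^+-z_i)\le\eta N$.

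Choose a uniform unit $I$, and inspect all units within distance $2/\eta$ of it. For each $j=0,\dots,\lceil\log_2N\rceil$, also sample $n=\lceil288\eta^{-2}\log(2N^2/\eta)\rceil$ units independently and uniformly from those within distance $2^j$. None of these choices depends on $w$.

Fix $w$, and consider an interval $(r,t]$ of length $\ell$ containing $I$. If $\ell<2/\eta$, the count $|P_I\cap(r,t]|$ is known exactly. Otherwise use the window with $\ell\le2^j<2\ell$, which contains the interval and has at most $6\ell$ units. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ all these counts are estimated within $\eta\ell/4$.

Subtract $\eta\ell/4$ from each sampled estimate. The results are underestimates, with error at most $\eta\ell/2\le\lfloor\eta t\rfloor-\lfloor\eta r\rfloor$. Define $h(w)$ by the condition $s_I\ge0$ and by (8) with the estimated counts. On the event just described,

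$$z_I\le h(w)\le z_I^+.$$

Hence $\mathbb P\{h(w)\ne z_I\}\le2\eta=u/4$ for every $w$, so $h$ is a probe. It uses only the signs of $s_I^w$ and of $s_i^w-s_I^w$ for $O(u^{-2}\log^2(4N/u))$ inspected units $i$. Apply Proposition 2. □

### B.4 Verifying the exchange radius

*Proof of Proposition 4.* For bases $A,A'$ and $i\in A\setminus A'$, there is $j\in A'\setminus A$ such that $A-i+j$ and $A'+i-j$ are both bases (Brualdi, 1969). A fixed count with a quota caps the number treated outside the quota group, and so describes the bases of a truncated partition matroid.

For the budget model, use cost vectors as types. Given feasible $z,z'$, draw an arc $z_i\to z_i'$ for each differing unit. Decompose the arcs into simple cycles and simple paths from treatments with net outflow to treatments with net inflow. Applying any subcollection of these pieces to $z$ leaves each treatment count between its values under $z$ and $z'$. Each piece has at most $Q$ arcs and a cost change in $[-L,L]$, where $L=\beta Q$.

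Let $T$ be the total cost change. Append $|T|$ dummy terms equal to $-\operatorname{sign}(T)$ to the list of cost changes. The resulting zero-sum list splits into zero-sum parts of size at most $2L$. To see this, set zeros aside, then take a positive term whenever the running sum is nonpositive and a negative term otherwise. The running sums lie in $(-L,L]$, so one repeats within $2L$ steps. Remove the corresponding part and continue.

Let $E$ consist of the units in the part containing the piece of $i$. Then $|E|\le2LQ$. The cost changes on $E$ and on $E^c$ both lie between $0$ and $T$, so both exchanged allocations are feasible. □

## C Hard Allocation Instances

Any unit effect $\tau\in[-1,1]$ is realized by Bernoulli outcomes with means $(1\mp\tau)/2$. Unspecified effects are zero. Except in C.2, we use one weight, anchors $v^j=j$ and labels $k(v)=\min\{\lfloor v\rfloor,K\}$.

### C.1 A single capacity

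Treat exactly $\lfloor N/5\rfloor$ units. A *switch at $j$* consists of two equal blocks with scores $v-j$ and $j-v$, the rising block listed first. Given a collection of switches, add units of score $1$ to fill the capacity left by one block per switch. Give all other units score $-1$. The rising block at $j$ is then treated exactly when $v\ge j$.

The reward batch has one switch at $1$, with block size $\lfloor N/5\rfloor$ and effect $1$ on the rising block.

Let $m=\lfloor1/(40\epsilon)\rfloor\ge50$ and $K=mq$, and let $S$ be a uniform $m$-subset. The step function $-2\epsilon\mathbf 1\{k(v)\in S\}$ has at most $2m$ jumps. Place a switch of block size $\lceil2\epsilon N\rceil\le4\epsilon N$ at each jump, and give its rising block total effect $N$ times that jump. The blocks fit because $8m\epsilon N\le N/5$. The gain equals the step function, so this is a test batch.

These batches belong to every class in Table 1. For inequality constraints, add a constant that makes all scores positive. We reuse the reward batch in C.3 and C.4.

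### C.2 Cumulative capacities

Let $K=\lfloor\log_2N\rfloor-1$ and $B_t=\lceil t/2\rceil$. Arrange the first $2^{K+1}$ units in $2^K$ consecutive pairs, and give the others negative scores. Pair $j$ has a red unit with score $o_j+1$, followed by a blue unit with score $o_j$. Given affine functions $f_1,\dots,f_K$ of $v\in\mathbb R_+^2$, set

$$o_{j+1}-o_j=M^lf_l(v),\qquad\text{where }2^{l-1}\text{ is the largest power of two dividing }j.$$

On the prescribed range of $v$, choose $M>1+2^K\max_{l,v}|f_l(v)|$, and choose $o_1$ so that every $o_j$ is positive.

A blue unit is never treated without its red partner, because replacing it by that partner is feasible and better. Let $X$ count the pairs with both units treated or both untreated. It has two properties.

*If every $f_l(v)\le0$, then $X=0$.* The sequence $o_j$ is nonincreasing, and the $j$th treated unit must lie in pair $j$ or later. Its score is thus at most $o_j+1$, with equality only for a red unit. Treating all red units is therefore the unique optimum.

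*If some $f_l(v)\ge1$, then $X\ge2^{K-1}>N/8$.* Split the pairs into consecutive blocks of $2^l$. The middle increment of each block is at least $M^l$, and its other increments have smaller indices. By the choice of $M$, every unit in the second half outscores every unit in the first half. Moving a treatment later preserves feasibility. Hence the first half is entirely untreated or the second half is entirely treated.

Give red units effect $-\tau$ and blue units effect $\tau$. If all $f_l(0)\le0$, the gain is $\tau X/N$, and $X\le N/2$.

Take $v^j=(j,j^2)$ and $\psi_l(v)=2lv_1-v_2-l^2$. Then $\psi_l(v^j)=-(l-j)^2$ and $\psi_l(0)\le-1$. Let $k(v)$ be the least $l$ with $\psi_l(v)>-1/2$, or $0$ if there is none. Include each label in $S$ independently with probability $p$.

For the reward batch, use $f_l=2\psi_l+1$ and $\tau=1$. For the test batch, use $f_l=(2\psi_l+2)\mathbf 1\{l\in S\}$ and $\tau=-16\epsilon$. The two properties verify every condition of an encoding, with $r=2$ and $\log K\asymp\log\log N$.

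### C.3 Eligibility restrictions

Let $K=\lfloor(g/17)^{1/3}\rfloor$, which we may assume positive. Include each label in $S$ independently with probability $p$. Set $\lambda_0=\nu_0=0$ and

$$\lambda_j=2j+\mathbf 1\{j\in S\},\qquad\nu_j=\sum_{l\le j}l(\lambda_l-\lambda_{l-1})\le3K^2.$$

The successive differences of $\lambda_jv-\nu_j$ are $(\lambda_j-\lambda_{j-1})(v-j)$. Its maximizer is therefore $k(v)$, uniquely so for noninteger $v$.

For integers $0\le x<4K$ and $0\le y<4K^2$, create a type $(x,y)$ of $n=\lfloor N/(16K^3)\rfloor$ units with score $xv-y$. Leftover units form one ineligible type. For each even $x<2K$ and each $y<K^2$, create $n$ slots that accept the types $(x+\lambda_j,y+\nu_j)$, $0\le j\le K$. A treated set is feasible if it can be matched onto all the slots. These sets are the bases of a transversal matroid (Oxley, 2011), with at most $g$ types.

For noninteger $v$, each slot prefers its type with $j=k(v)$. Different $(x,y)$ prefer different types, so all preferences can be met and they determine the optimum. List the units by decreasing slope. The tie rule then extends this description to integer $v$ by right continuity.

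The $nK^3\ge N/32$ treated units all have odd slopes if $k(v)\in S$, and even slopes otherwise. Giving effect $-64\epsilon$ to units of odd slope produces the test batch.

### C.4 One exact budget

**Lemma 9** (Squaring with few binary variables). *There is a system of integer linear equations in $T(n)\le n2^{O(\log^*n)}$ binary variables, including $n$ digits of an integer $x$ and $2n$ digits of an integer $y$, that is solvable with given $(x,y)$ exactly when $y=x^2$.*

*Proof.* For binary variables, the equation $f_1+f_2=2f+f'$ enforces $f=f_1f_2$. Expanding the square handles bounded $n$.

For large $n$, the prime number theorem shows that there are $O(n/\log n)$ primes $\ell\le2n$ and that their product exceeds $4^n$. Let $m=\lceil\log_2(2n)\rceil$. For each such prime, introduce an $m$-digit integer $r_\ell$ and enforce $t_\ell=r_\ell^2$ recursively. Add the equations

$$\sum_i(2^i\bmod\ell)\,x_i=r_\ell+\ell h_\ell,\qquad\sum_i(2^i\bmod\ell)\,y_i=t_\ell+\ell(h'_\ell-h''_\ell),$$

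where $h_\ell,h'_\ell,h''_\ell$ are nonnegative integers with $O(\log n)$ digits.

Every solution has $y\equiv x^2$ modulo all these primes. Both numbers lie in $[0,4^n)$, so $y=x^2$. Conversely, if $y=x^2$, then $r_\ell=x\bmod\ell$ gives a solution with all quotients at most $2n$. Thus

$$T(n)\le3n+O(n/\log n)\{T(m)+\log n\},$$

so $T(n)/n\le c\,T(m)/m$. The recursion has depth $O(\log^*n)$. □

*Encoding the harmful set.* Let $K=2^n-1$. Draw $a,a_0,\dots,a_{n-1}$ independently and uniformly modulo $q$, and set

$$S=\Big\{x\in\{1,\dots,K\}:a+\sum_ia_ix_i\equiv0\pmod q\Big\}.$$

Two distinct digit vectors differ by $\pm1$ in some coordinate. The memberships are therefore pairwise independent, each with probability $p$.

Extend the system of Lemma 9 to compute $f=\mathbf 1\{x\in S\}$. The residue modulo $q$ needs one quotient and a range constraint. For an integer expression $0\le t\le L$, the inequalities $f'\le t\le Lf'$ enforce $f'=\mathbf 1\{t\ne0\}$. Apply this to the residue and to $\sum_ix_i$, and combine the results with one product. Slack digits turn the inequalities into equations. These steps use $O(\log(nq))$ variables.

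By (2) and the bound on $\epsilon$, we can choose $n\ge N/2^{O(\log^*N)}$ with at most $N/4$ variables so far. Add $\lceil N/8\rceil$ variables constrained to equal $f$, and give their units effect $-16\epsilon$. There are now $V\le N/2$ variables. Add $N-V$ free variables and the equation $\sum_iz_i=V$. Every previous solution extends to satisfy it.

*Reducing to one budget.* Write the equations as $\mathbf a_j^\top z=h_j$, $j=0,\dots,J$, with the cardinality equation last. We aggregate them in the classical way. For a sufficiently large integer $L$, a binary vector satisfies

$$\sum_{j=0}^JL^j(\mathbf a_j^\top z-h_j)=0$$

only if it satisfies every equation, since otherwise the last nonzero term dominates. The aggregate has the form $\sum_ib_iz_i=B$, and the cardinality equation makes every $b_i$ a positive integer.

Impose only the budget $\sum_ib_iz_i\le B$, and choose the scores so that

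$$\sum_is_iz_i=M\sum_ib_iz_i+(2v-1)x-y.$$

For $M$ sufficiently large on the prescribed range of $v$, every optimum exhausts the budget and hence solves the system. Thus $x$ maximizes $(2v-1)x-x^2$, whose successive differences are $2(v-x)$. List the digits of $x$ first, starting with the most significant. The tie rule then gives $x=k(v)$.

The gain is at most $-2\epsilon$ when $k(v)\in S$, and zero otherwise. This completes the encoding. The optimal value also changes slope at each of $v=1,\dots,2^n-1$, which proves Corollary 6. □
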